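# Can a single metric find projected nearest neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

In projected nearest neighbor search, each query measures distances in its own subspace. Hinneburg, Aggarwal and Keim argued that no single metric can replace such a search, and suggested an ordinary search for many neighbors as a filter step. We study how good such a filter can be. It has overhead $C$ if, for every database point and every $k$, its first $Ck$ candidates include all $k$ projected nearest neighbors.

We show that some Euclidean metric always has overhead 2, and that 2 is optimal. This metric may, however, need almost as many dimensions as there are points. For every $\varepsilon>0$ there are $n$ points in dimension $O(1/\varepsilon)$, with one-dimensional projections, for which every filter in $m$-dimensional $L_p$, $0<p\le2$, satisfies $Cm\min(C,m)=\Omega(n^{1-\varepsilon})$. The filter may transform the data arbitrarily. For polylogarithmic overhead, a nearly linear bound on $m$ also holds for data of polylogarithmic dimension with only two axes-parallel projections.

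**Keywords:** Projected Nearest Neighbor Search, Filter Step, Ordinal Embedding, Lower Bounds

## 1 Introduction

The attributes that matter for similarity often change from one query to the next. Hinneburg, Aggarwal and Keim [9] therefore let each query select a projection. In a database $x_1,\dots,x_n\in\mathbb R^d$, the point $x_i$ selects an orthogonal projection $P_i$ and orders the other points by

$$\delta_i(j)=|P_i(x_j-x_i)|. \tag{1}$$

Section 3 of [9] asks to what extent one metric could do this job, and answers negatively on informal grounds. Section 5 proposes a full-dimensional search for many neighbors as a filter. These are two forms of one question: how many candidates does the *best possible* single metric need, and how many dimensions?

Exact preservation of rankings has been studied extensively. Baron and Darling [5] describe the systems of rankings that come from a metric. Bilu and Linial [6] show that preserving all distance comparisons can require $\Omega(n)$ Euclidean dimensions. Chatziafratis and Indyk [8] prove the same for the rankings seen from each point. Relaxed versions allow errors between distances of bounded ratio [1, 8], or in a fraction of the comparisons [3]. The number of candidates needed by symmetrized and learned filters was studied experimentally in [7].

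These results leave our question open. The linear bounds in [6, 8] count the possible rankings, and data of fixed dimension produce too few rankings for such an argument. The explicit example in [6], the complete bipartite graph, is no obstacle once twice as many candidates are allowed. Bounds for retrieval with separate query and document vectors [17] do not apply either, since (1) can be ranked that way in dimension $O(d^2)$. Gaps between one shared map and two separate maps are known for binary codes [13] and linear maps [15], with other measures of error.

In this paper we show that a single metric always suffices, at the price of doubling the number of candidates. Our main result is that it cannot in general have low dimension. To our knowledge, this is the first nearly linear dimension bound that holds for data of constant dimension while allowing ranks to grow by an arbitrary constant factor.

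## 2 Single Metrics as Filters

### 2.1 Definition

The queries are the database points. Put

$$\operatorname{rank}_i(j)=\#\{l\ne i:\delta_i(l)\le\delta_i(j)\}.$$

**Definition 2.1 (Filter)** *A filter is a list $f_1,\dots,f_n$ of points in a metric space. Let*

$$\operatorname{rank}^f_i(j)=\#\{l\ne i:\operatorname{dist}(f_i,f_l)\le\operatorname{dist}(f_i,f_j)\}.$$

*The filter has overhead $C\ge1$ if $\operatorname{rank}^f_i(j)\le C\operatorname{rank}_i(j)$ for all $i\ne j$.*

The filter may depend on the whole database and on all projections. Our examples prescribe the projections. This fits the general framework of [9], which permits any quality criterion. We do not claim that the particular two-peak criterion of [9] would select them.

| Symbol | Meaning |
|---|---|
| $n,\ d,\ m$ | Number of points, data dimension, filter dimension |
| $L_p^m$ | $\mathbb R^m$ with distances ordered by $\Vert\cdot\Vert_p$ |
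| $b$ | An integer with $4\le b\le\log n$ (natural logarithm) |
| $N$ | $n^{1-1/(b-1)}$ |
| $X\lesssim Y$ | $X\le c(\log n)^{c'}Y$, with $c'$ absolute and $c$ depending only on $p$ |
| $\langle A,M\rangle$ | $\sum_{i,j}A_{ij}M_{ij}$ |
| $M^+,\ M^-$ | Entrywise positive and negative parts |

Table 1: Notation

### 2.2 Theoretical Results

**Theorem 2.2** *For arbitrary dissimilarities $\delta_i$ and every $1<p<\infty$, there is a filter in $L_p^n$ with overhead 2. For every $k$, there is a database with axes-parallel projections on which every filter gives rank $2k$ to some neighbor of rank at most $k$.*

**Proof:** Break ties in each $\delta_i$, which can only decrease ranks. We order the pairs from last to first, in the spirit of the smallest-last ordering of [12].

Let $H$ be a graph on the indices with at least one edge. Say that $i$ *protects* an edge $ij$ if $2\operatorname{rank}_i(j)<\deg_H(i)$. A non-isolated vertex protects fewer than $\deg_H(i)/2$ edges. Hence some edge is protected by neither endpoint.

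Start with the complete graph and repeatedly delete an unprotected edge. Let $a_{ij}$ be the number of edges in the graph $H$ just before $ij$ is deleted. Then

$$\#\{l\ne i:a_{il}\le a_{ij}\}=\deg_H(i)\le2\operatorname{rank}_i(j).$$

The usual perturbation of a simplex (see [6]) realizes this order. For $f_i=e_i-\epsilon\sum_{j\ne i}a_{ij}e_j$ we have

$$\|f_i-f_j\|_p^p=2+2p\epsilon a_{ij}+o(\epsilon)\qquad(\epsilon\downarrow0).$$

For the second claim take $n=d=2k+1$. Let the $i$th coordinate of $x_j$ be $(j-i)\bmod n$, and let $P_i$ keep coordinate $i$. Every pair has rank at most $k$ from one of its endpoints. A pair at maximum filter distance has filter rank $2k$ from both. ■

In the remaining results, $n$ exceeds an absolute constant.

**Theorem 2.3** *For $4\le b\le\log n$ there are $n$ points in $\mathbb R^{2b}$, each with an orthogonal projection onto a line, with the following property. For $0<p\le2$, every filter in $L_p^m$ with overhead $C$ satisfies*

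$$C\,m\,\min(C,m)\gtrsim n^{1-1/(b-1)}.$$

**Proof:** See Section 4.1. ■

For $b=\lfloor\log n\rfloor$ the right side is $\Omega(n)$. Both ends of the trade-off are then optimal up to logarithmic factors:

- Constant overhead requires $m\gtrsim n$, which Theorem 2.2 matches for $1<p\le2$.
- Polylogarithmic dimension requires $C\gtrsim n$, which scanning the database matches.

The lines in Theorem 2.3 are not coordinate axes. For the axes-parallel case, call a database *split* if its coordinates form two blocks and every $P_i$ keeps one of the blocks.

**Theorem 2.4**

*(a) For every $C\ge1$ there is a split database of $n$ points in dimension $(C\log n)^{O(1)}$ on which every filter in $L_p^m$, $0<p\le2$, with overhead $C$ has $m\gtrsim n/C^2$.*

*(b) For $4\le b\le\log n$ there is a split database of $n$ points in dimension $O(b^2+\log n)$ on which every filter in $L_p^m$, $0<p\le2$, with overhead $C$ has $Cm^2\gtrsim N$. For each $2<p<\infty$, the same database has a filter in $L_p^m$ with overhead 3 and $m=O_p(b^2+\log n)$.*

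**Proof:** See Section 4.2. ■

Thus the restriction $p\le2$ is necessary in (b). It includes $L_1$ and $L_2$, the two metrics favored in [9].

## 3 Problems of Low-dimensional Filters

### 3.1 A Distribution of Nearly Orthogonal Pairs

All our databases are built from unit vectors $v_1,\dots,v_n\in\mathbb R^b$ and signs $\sigma_1,\dots,\sigma_n$. Write $t_{ij}=\langle v_i,v_j\rangle$. We call $(i,j)$ a *$k$-pair* if

$$\sigma_i\ne\sigma_j\quad\text{and}\quad|t_{ij}|\le k/n.$$

These pairs will be projected near neighbors. The next lemma provides weights $A_k$ on them, and widely spread weights $B$ that almost dominate every $A_k$. A filter that makes the $k$-pairs close must therefore make many other pairs close.

**Lemma 3.1** *Put $\lambda_k=(\log n)^3/\sqrt k$. The vectors and signs can be chosen together with nonnegative symmetric matrices $B$ and $A_k$ with zero diagonal, one $A_k$ for each power of two $k\le N/\log n$, so that:*

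1. *$A_k$ is supported on the $k$-pairs.*
2. *All row sums of $A_k$ and $B$ are within $\lambda_k$ of 1, and $B-A_k+\lambda_kI$ is positive semidefinite.*
3. *$B_{ij}\ge1/(n\log n)$ for $i\ne j$, and $\sum_jB_{ij}^2\le(\log n)^3/N$ for all $i$.*
4. *For all $i$ and all integers $l\ge1$, at most $l\log^2n$ indices $j\ne i$ satisfy $|i-j|\,|t_{ij}|\le l$.*
5. *Each sign occurs at least $n/3$ times, and the numbers $|t_{ij}|$, $i<j$, are distinct.*

**Proof:** See Appendix. ■

We fix such a choice. By property 4, each $i$ has at most $l\log^2n$ indices $j\ne i$ with $|t_{ij}|\le l/n$.

### 3.2 From Ranks to Dimension

Following Bilu and Linial [6], we subtract the distances from a threshold and compare the trace of the resulting matrix with its Frobenius norm. For $p\ne2$ we approximate each coordinate in low rank, an idea used by Alon and Pudlák [2].

**Lemma 3.2** *Let $0<p\le2$, $f_1,\dots,f_q\in\mathbb R^m$, and $M_{ij}=r_i-\|f_i-f_j\|_p^p$ with all $r_i\ge1/2$. Then*

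$$q^2\le c_p\,m\log(2q)\,\|M\|_F^2 .$$

**Proof:** We may assume $\|M\|_F\le q/4$. By Schoenberg's theorem [14], there is a map $\phi$ from $\mathbb R$ to a Hilbert space with $|\phi(y)-\phi(y')|^2=|y-y'|^p$. Translate the $f_i$ so that every coordinate has median zero. Applying $\phi$ coordinatewise gives vectors $z_i$ with $|z_i-z_j|^2=\|f_i-f_j\|_p^p$.

Their centered Gram matrix is $Z=\frac12HMH$, where $H=I-\mathbf1\mathbf1^T/q$. Hence

$$\|Z\|_F\le\tfrac12\|M\|_F,\qquad \operatorname{tr}Z\ge\tfrac12\bigl(q/2-\|M\|_F\bigr)\ge q/8 .$$

Consider one coordinate, with values $y_i$, and put $S=\sum_i|y_i|^p$. The median condition gives $\sum_{i,j}|y_i-y_j|^p\ge qS/2$. Since $\operatorname{tr}Z=\frac1{2q}\sum_{i,j}|z_i-z_j|^2$, the values $S$ of all coordinates sum to at most $4\operatorname{tr}Z$.

Round $y_i$ to zero if $|y_i|^p\le S/(64q)$. Otherwise round its magnitude down to an integer power of $1+64^{-1/p}$. The rounded coordinate takes $O_p(\log 2q)$ values, and the $p$th powers of the errors sum to at most $S/32$.

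The images of the rounded points lie in a subspace of dimension $m'=O_p(m\log 2q)$, with total squared error at most $\frac18\operatorname{tr}Z$. Centering preserves both facts. The $m'$ largest eigenvalues of $Z$ therefore sum to at least $\frac78\operatorname{tr}Z$. By Cauchy–Schwarz they sum to at most $\sqrt{m'}\,\|Z\|_F$. ■

The argument in [6] needs a graph with a small second eigenvalue. Here we use the matrix $B$ instead, and we use all scales $k$ at once.

Given $k_0$, cut $\{1,\dots,n\}$ into intervals of length $k_0$, the last possibly shorter. Divide each interval by sign. We call the resulting sets *cells*.

**Theorem 3.3** *Let $K$ be a positive integer and $k_0$ a power of two with*

$$Kk_0\le N/(100\log^3n). \tag{2}$$

*Let $f$ be a filter in $L_p^m$, $0<p\le2$. Suppose that $\operatorname{rank}^f_i(j)\le Kk$ for all $k$-pairs and all $k=1,2,4,\dots,k_0$. Then $m\gtrsim\sqrt{k_0}$.*

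*If also $\operatorname{rank}^f_i(j)\le Kk_0$ for all $i\ne j$ in a common cell, then $m\gtrsim k_0/K$.*

**Proof:** We may assume that $k_0$ exceeds a large fixed power of $\log n$, since otherwise both claims are trivial. Then $\lambda_{k_0}\le1/2$, so a $k_0$-pair exists. Its filter rank is less than $n-1$, so the $f_i$ do not all coincide.

Write $\rho_{ij}=\|f_i-f_j\|_p^p=|z_i-z_j|^2$ as above. Normalize so that $\sum z_i=0$ and $\sum|z_i|^2=n$. Then

$$\sum_j\rho_{ij}=n(|z_i|^2+1). \tag{3}$$

Let $r_i$ be the $(Kk_0)$th smallest of the $\rho_{ij}$, $j\ne i$. At least $n/2$ of these numbers are at least $r_i$. Thus $r_i\le2(|z_i|^2+1)$ and $\sum r_i\le4n$.

Put $M_{ij}=r_i-\rho_{ij}$. Let $\mu_i(l)$ be the $l$th largest off-diagonal entry in row $i$, so that $\mu_i(Kk_0)=0$. By hypothesis, every $k$-pair satisfies $M_{ij}\ge\mu_i(Kk)\ge0$. Finally, put

$$\theta_i=\Bigl(\sum_{j\ne i}(M^+_{ij})^2\Bigr)^{1/2},\qquad T=\sum_i\theta_i,\qquad\kappa=\sqrt{(\log n)^3/N}.$$

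Property 3 and Cauchy–Schwarz give $\langle B,M^+\rangle\le\kappa T$.

*One scale.* Let $s_i$ be the row sums of $B-A_k$, so $|s_i|\le2\lambda_k$. By property 2,

$$\langle B-A_k,M\rangle=\sum_is_i(r_i-2|z_i|^2)+2\sum_{i,j}(B-A_k)_{ij}\langle z_i,z_j\rangle\ge-14\lambda_kn .$$

Consequently

$$\langle A_k,M\rangle+\langle B,M^-\rangle\le\kappa T+14\lambda_kn. \tag{4}$$

Both terms on the left are nonnegative. If $\lambda_k\le1/2$, each row of $A_k$ sums to at least $1/2$, and we obtain

$$\sum_i\mu_i(Kk)\le2\kappa T+28\lambda_kn. \tag{5}$$

If $\lambda_k>1/2$, then (5) holds because $\mu_i(Kk)\le r_i$.

*All scales.* Group the sorted off-diagonal entries of row $i$ into the positions $[1,K]$ and $(Kk,2Kk]$, for powers of two $k<k_0$. This gives

$$\theta_i\le\sqrt K\,r_i+\sum_{k<k_0}\sqrt{Kk}\,\mu_i(Kk).$$

Sum over $i$, and use (5) and $\sum_{k<k_0}\sqrt k\le2.5\sqrt{k_0}$:

$$T\le5\kappa\sqrt{Kk_0}\;T+O(\sqrt K\,n\log^4n).$$

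By (2), the coefficient of $T$ on the right is at most $1/2$. Hence

$$T\lesssim\sqrt K\,n. \tag{6}$$

In particular $\kappa T\lesssim n/\sqrt{k_0}$. Now (4) with $k=k_0$ shows that $\langle B,M^++M^-\rangle\lesssim n/\sqrt{k_0}$. The lower bound on the entries of $B$ yields

$$\sum_{i\ne j}|M_{ij}|\lesssim n^2/\sqrt{k_0}. \tag{7}$$

*Selecting a submatrix.* Call $i$ *good* if each of $|z_i|^2$, $\theta_i$ and $\sum_{j\ne i}|M_{ij}|$ is at most six times its average over $i$. At least $n/2$ indices are good. By (3),

$$\sum_{j\ne i}M_{ij}=(n-1)r_i-n(|z_i|^2+1).$$

Since $k_0$ is large, (7) gives $r_i\ge1/2$ for good $i$. Also $|M_{ij}|\le24$ whenever $i$ and $j$ are good.

Choose $q=\lceil\sqrt{k_0}\,\rceil$ distinct good indices at random. The corresponding principal submatrix has expected squared Frobenius norm at most

$$24^2q+24\,(2q/n)^2\sum_{i\ne j}|M_{ij}|\lesssim q .$$

Lemma 3.2 gives $m\gtrsim q$, which is the first claim.

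There are at most $4n/k_0$ cells, so one of them contains $q\ge k_0/8$ good indices. Under the additional hypothesis, the submatrix on these indices has no negative entries. Its squared Frobenius norm is therefore at most the sum of $r_i^2+\theta_i^2$ over them, which is $\lesssim qK$ by (6). Lemma 3.2 gives $m\gtrsim q/K$. ■

## 4 Construction of the Databases

Given $C$, put $K=\lceil3C\log^2n\rceil$. If (2) fails for $k_0=1$, then $C\gtrsim N$ and the lower bounds are trivial. Otherwise let $k_0$ be the largest power of two satisfying (2). Then $k_0\gtrsim N/C$.

### 4.1 One-dimensional Projections

**Proof of Theorem 2.3:** Let $x_i=(v_i,\,iv_i)$, and let $P_i$ project onto the line spanned by $(-iv_i,\,v_i)$. This database does not depend on $C$ or $p$. We have

$$\delta_i(j)=\frac{|i-j|\,|t_{ij}|}{\sqrt{1+i^2}} .$$

The numerator is at most $k$ for a $k$-pair, and at most $k_0$ within a cell. By property 4, the respective ranks are at most $k\log^2n$ and $k_0\log^2n$. Both parts of Theorem 3.3 apply, and they give $Cm^2\gtrsim N$ and $C^2m\gtrsim N$. ■

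### 4.2 Two Axes-parallel Projections

**Proof of Theorem 2.4:** Put $u_i=v_i\otimes v_i$, so that $\langle u_i,u_j\rangle=t_{ij}^2$. Label the two blocks by the signs. For a number $\eta>0$ and vectors $y_i$ chosen below, let $x_i$ equal $(\eta u_i,y_i)$ in block $\sigma_i$ and $(-u_i,0)$ in the other block. Let $P_i$ keep block $\sigma_i$. With $R_i=1+\eta^2+|y_i|^2$,

$$\delta_i(j)^2=\begin{cases}R_i+2\eta t_{ij}^2,&\sigma_i\ne\sigma_j,\\[2pt] |y_i-y_j|^2+2\eta^2(1-t_{ij}^2),&\sigma_i=\sigma_j.\end{cases}$$

*(a)* Take $b=\lfloor\log n\rfloor$, $w=k_0/n$ and $\eta=w^2$. Then $w\gtrsim1/C$. Begin with

$$y_i=e_{\text{cell}(i)}+\gamma e_i,\qquad\gamma^2=2+6w^4,$$

where the vectors $e$, one for each cell and each index, are orthonormal. For $i\ne j$, the difference $|y_i-y_j|^2-R_i$ is $5w^4$ within a cell and $2+5w^4$ between cells.

By the Johnson–Lindenstrauss lemma [10], we can move the $y_i$ to dimension $O(w^{-8}\log n)$ while changing squared norms and squared distances by at most $w^4/2$. Afterwards, $\delta_i(j)^2-R_i$

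- equals $2w^2t_{ij}^2$ for opposite signs,
- lies in $[4w^4,8w^4]$ within a cell,
- exceeds $2$ in all other cases.

For $k\le k_0$, a $k$-pair thus precedes all pairs of equal sign and has rank at most $k\log^2n$. A pair within a cell is preceded or tied only by members of that cell and by indices with $|t_{ij}|\le2w$. Its rank is at most $3k_0\log^2n$. Theorem 3.3 gives $m\gtrsim n/C^2$.

*(b)* Take $\eta=1$. Scaled random sign vectors provide $y_i$ in dimension $O(\log n)$ with $|y_i|^2=10$ and $|y_i-y_j|^2\ge15$. Each query then lists the points of opposite sign first, in order of $|t_{ij}|$. The first part of Theorem 3.3 gives $Cm^2\gtrsim N$.

Now let $p>2$ and fix $\alpha$ with $2^{1-p}<\alpha<1/2$. A random choice gives words $c_i\in\{\pm1\}^l$, with $l=O_p(\log n)$ and pairwise Hamming distances at least $\alpha l$. We take $l$ large enough that $2^p\alpha l>2l+3$.

Define $\psi_i=b^{-1}\operatorname{sgn}(u_i)|u_i|^{1/(p-1)}$ entrywise. Then $\|\psi_i\|_p\le1$, so there is a number $a_i\ge0$ with $\|\psi_i\|_p^p+a_i^p=1$. Let $f_i$ equal $(c_i,\psi_i,a_i)$ in block $\sigma_i$ and $(0,-\epsilon u_i,0)$ in the other block.

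For equal signs, $\|f_i-f_j\|_p^p>2l+3$. For opposite signs,

$$\|f_i-f_j\|_p^p=2l+2+2p\,b^{1-p}\epsilon\,t_{ij}^2+o(\epsilon).$$

By property 5, for small $\epsilon>0$ every point of opposite sign receives its exact rank. All other points have true rank above $n/3$, so the filter has overhead 3. ■

## 5 Conclusion

For queries taken from the database, a single metric can replace any query-dependent similarity at the cost of twice as many candidates. The obstacle is its dimension. For $p\le2$, an $L_p$ filter with constant overhead may need nearly one dimension per point, even when the data have constant dimension.

Our lower bounds concern filters that serve all $k$ and miss no neighbor. We have not determined the trade-off between its two ends, in particular whether the factor $\min(C,m)$ can be removed from Theorem 2.3. We also do not know whether every low-dimensional projected search has a low-dimensional filter with small overhead for some $p>2$.

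## Appendix

Give $\Omega=S^{b-1}\times\{\pm1\}$ the uniform probability measure, and draw $\omega_i=(v_i,\sigma_i)$ independently. A *kernel* is a function of $(\omega,\omega')$ that depends only on $t=\langle v,v'\rangle$ and $\sigma\sigma'$. It acts as an integral operator on $L^2(\Omega)$. The functions $Y(v)$ and $\sigma Y(v)$, with $Y$ a spherical harmonic, form a complete system of eigenfunctions.

For a kernel $W$, let $\widehat W$ be the matrix with off-diagonal entries $W(\omega_i,\omega_j)$ and zero diagonal. All constants in this appendix are absolute.

### Sampling a Kernel

The proof of the next lemma combines spectral splitting with decoupling. Both are standard for kernel matrices; see for example [11]. We use Rudelson's inequality in the form of [16, Theorem 5.48]: for bounded i.i.d. random vectors $y_1,\dots,y_n$,

$$E\Bigl\|\sum_iy_i\otimes y_i\Bigr\|\le2n\,\|E\,y_1\otimes y_1\|+O(\log n)\,E\max_i|y_i|^2. \tag{8}$$

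The bound does not involve the dimension, so it extends to separable Hilbert spaces.

**Lemma A.1** *Suppose that $\|W\|_2\le h$, that $|W|\le h\sqrt n$, and that all eigenvalues of $W$ are at least $-h/\sqrt n$. Then the negative part of the least eigenvalue of $\widehat W$ has expectation $O(h\sqrt n\log n)$.*

**Proof:** Let $U$ be the part of the spectral expansion of $W$ with eigenvalues above $h/\sqrt n$. It is a positive semidefinite kernel of finite rank. Its trace is at most $h^2/(h/\sqrt n)=h\sqrt n$. By symmetry, $U(\omega,\omega)$ is constant and equals this trace. Hence $|U|\le h\sqrt n$ and $\widehat U\succeq-h\sqrt n\,I$.

The kernel $R=W-U$ has operator norm at most $h/\sqrt n$. It satisfies $|R|\le2h\sqrt n$, and $\|R(\cdot,\omega)\|_2\le h$ for every $\omega$. It remains to bound $E\|\widehat R\|$.

Let $R'=(R(\omega_i,\omega_j'))_{i,j\le n}$, where the $\omega'_j$ form an independent sample. For a uniformly random set $J$ of indices, $\widehat R$ is four times the average of its $J\times J^c$ block, padded with zeros. Each such block is distributed as a submatrix of $R'$. Thus $E\|\widehat R\|\le4E\|R'\|$.

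Let $\Gamma$ be the Gram matrix of the functions $R(\cdot,\omega'_j)$. Applying (8) to these functions gives $E\|\Gamma\|=O(h^2\log n)$. Given the $\omega'_j$, the rows of $R'$ are i.i.d. with second moment matrix $\Gamma$.

Given $\omega_i$, the squared length of row $i$ is a sum of independent terms in $[0,4h^2n]$ with total mean at most $h^2n$. By Bernstein's inequality, the largest squared row length has expectation $O(h^2n\log n)$. A second application of (8) gives $E\|R'\|^2=O(h^2n\log^2n)$. ■

### Proof of Lemma 3.1

We use the following classical facts [4, Chapter 2]. Let $\xi$ be one coordinate of a uniform point of $S^{b-2}$.

- The densities of $t$ and $\xi$ are $(1-t^2)^{(b-3)/2}$ and $(1-\xi^2)^{(b-4)/2}$, each multiplied by a constant of order $\sqrt b$.
- A function $g(t)$ acts on harmonics of degree $\nu$ with eigenvalue $g_\nu=E[g(t)G_\nu(t)]$, where $G_\nu(t)=E_\xi\bigl(t+\mathrm i\xi\sqrt{1-t^2}\bigr)^\nu$. These are the formulas of Funk–Hecke and Laplace.
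- For $0\le\tau<1$, the Poisson kernel $Q_\tau(t)=(1-\tau^2)(1-2\tau t+\tau^2)^{-b/2}$ has eigenvalues $\tau^\nu$. Hence $\|Q_\tau\|_2^2=Q_{\tau^2}(1)\le2(1-\tau^2)^{1-b}$.

*A dominating function.* Define the random variable $\tau\ge0$ by $1-\tau^2=(1-b^{-2})(1-\xi^2)$. Laplace's formula gives

$$|G_\nu(t)|\le E\tau^\nu\qquad\text{for }|t|\le1/b. \tag{9}$$

Put $s=N/n\le1/e$ and $k_*=N/\log n$, and define

$$g(t)=E_\xi\bigl[Q_\tau(t)\,\mathbf 1\{1-\xi^2\ge s\}\bigr].$$

The omitted event has probability

$$O\bigl(\sqrt b\,s^{(b-2)/2}\bigr)=O\bigl(\sqrt{b/N}\bigr)=O(k_*^{-1/2}).$$

So $g_\nu=E\tau^\nu+O(k_*^{-1/2})$, uniformly in $\nu$. By Minkowski's inequality,

$$\|g\|_2\le O(\sqrt b)\int_{1-\xi^2\ge s}(1-\xi^2)^{-3/2}\,d\xi=O\bigl(\sqrt{b/s}\bigr)=O\bigl(\sqrt{n/k_*}\bigr).$$

The event $|\xi|\le1/b$ has probability $\Omega(b^{-1/2})$. On it, $1-\xi^2\ge s$ and $\tau\le\sqrt2/b$, so $Q_\tau\ge(1-\tau^2)(1+\tau)^{-b}=\Omega(1)$. Therefore $g\ge\beta:=1/\log n$ everywhere.

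Let $\bar g=\min(g,\,n/\sqrt{k_*})$. Then

$$E(g-\bar g)\le\|g\|_2^2\sqrt{k_*}/n=O(k_*^{-1/2}).$$

Since $|G_\nu|\le1$, we still have

$$\bar g_\nu=E\tau^\nu+O(k_*^{-1/2}). \tag{10}$$

*The kernels.* For powers of two $k\le k_*$, define

$$\mathcal A_k=(1-\sigma\sigma')\,\frac{\mathbf 1\{|t|\le k/n\}}{P[\,|t|\le k/n\,]},\qquad \mathcal B=(1+\sigma\sigma')\,\bar g(t)-\beta\sigma\sigma' .$$

Here $k/n\le1/b$, and the denominator is $\Omega(k/n)$. We have $\mathcal B\ge\beta$. The integrals of the two kernels over either variable are $1$ and $1+O(k_*^{-1/2})$. With $h=\sqrt{n/k}$, both have $L^2$ norm $O(h)$ and supremum $O(h\sqrt n)$.

By (9), the eigenvalues of $\mathcal A_k$ in degree $\nu$ have modulus at most $E\tau^\nu$. Those of $\mathcal B$ equal $\bar g_\nu$, except on the function $\sigma$. On that function, $\mathcal B-\mathcal A_k$ has eigenvalue $\bar g_0-\beta+1>0$. By (10), all eigenvalues of $\mathcal B-\mathcal A_k$ are therefore at least $-O(h/\sqrt n)$.

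*The matrices.* Put $A_k=\widehat{\mathcal A}_k/n$ and $B=\widehat{\mathcal B}/n$. Property 1 and the first part of property 3 hold by construction. We show that each remaining property holds with probability $1-o(1)$.

By Lemma A.1 and Markov's inequality, $B-A_k+\lambda_kI$ fails to be positive semidefinite with probability $O(\log^{-2}n)$. There are $O(\log n)$ values of $k$.

Given $\omega_i$, the entries in row $i$ are independent. With the bounds on the norms and suprema above, Bernstein's inequality shows that all row sums of $A_k$ and $B$ are $1+O(\log n/\sqrt k)$. This completes property 2.

The terms $B_{ij}^2$ are each $O(1/k_*)$, and so is the mean of their sum over $j$. Bernstein's inequality gives $\sum_jB_{ij}^2=O(\log n/k_*)$ for all $i$. This completes property 3.

Given $v_i$, the events $|i-j|\,|t_{ij}|\le l$ are independent, and their probabilities sum to $O(l\sqrt b\log n)=o(l\log^2n)$. By Chernoff's bound, more than $l\log^2n$ of them occur with probability at most $2^{-l\log^2n}$. Summing over $i$ and $l$ gives property 4.

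Property 5 follows from the law of large numbers and the continuity of the distribution of $t$. Thus, for large $n$, some sample has all five properties. ■
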